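# The SQP Augmented Lagrangian BFGS Algorithm with QP Multipliers Can Converge Arbitrarily Slowly

Claude

*Autonomous unpublished manuscript*

**Abstract**

Byrd, Tapia and Zhang proved that their SQP algorithm SALSA, with unit steps, converges R-superlinearly at a regular minimizer whenever the iterates and the multiplier estimates converge to their solution values. They left open whether the multiplier hypothesis is needed for the QP multipliers that their implementation uses. We show that it is needed, and that without it no rate holds. For every positive sequence tending to zero, we construct a smooth problem in two variables on which SALSA, started from a suitable point and the identity matrix, converges to a regular minimizer with errors above that sequence. Bounded multipliers do not restore the superlinear rate. For every $r<1$ close enough to one, we construct a problem with a strictly convex quadratic objective and four quadratic constraints, and starting data, for which the multipliers are bounded and the error ratio tends to $r$. In both examples the line search accepts every unit step. Finally, we prove that a unit-step run converging to a regular minimizer is R-superlinear if its multipliers are bounded and the reduced Hessian is positive definite at each of their cluster points. The examples show that neither condition can be omitted.

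**Keywords:** BFGS secant method, SQP methods, Lagrange multiplier estimates, rate of convergence, counterexamples.

**Abbreviated Title:** Slow Convergence of an SQP BFGS Algorithm.

## 1 Introduction

We study the rate of convergence of a secant method for the problem

$$\text{minimize } f(x)\quad\text{subject to } h(x)=0, \tag{1.1}$$

where $f:\mathbf R^n\to\mathbf R$, $h:\mathbf R^n\to\mathbf R^m$ and $m<n$. Its Lagrangian is $\ell(x,\lambda)=f(x)+\lambda^Th(x)$. We write $g=\nabla f$ and $A=h'^T$, and $Y$ denotes a matrix whose columns are an orthonormal basis of the range of $A$. A subscript $k$ or $*$ indicates evaluation at the iterate $x_k$ or at a local solution $x_*$, whose multiplier is $\lambda_*$. We call $x_*$ *regular* if the following hold.

**Assumptions**

**A1** The Hessians of $f$ and of the components of $h$ are Lipschitz continuous near $x_*$.

**A2** The columns of $A_*$ are linearly independent.

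**A3** $\nabla_x^2\ell(x_*,\lambda_*)$ is positive definite on the null space of $A_*^T$.

These assumptions allow an indefinite Hessian of the Lagrangian, so successive quadratic programming (SQP) methods modify the BFGS update to keep it positive definite. Powell [10] analyzed a damped update and obtained an R-superlinear rate for convergent runs, assuming bounds on the matrices. Tapia [12] introduced a structured augmented Lagrangian update and proved local Q-superlinear convergence for a large enough augmentation parameter. Byrd, Tapia and Zhang [3] added an adaptive rule for that parameter. For the resulting algorithm, SALSA, they removed all assumptions on the matrices.

**Theorem 1.1 ([3, Theorem 4.1])** *Let SALSA take unit steps, with arbitrary multiplier estimates $\lambda_k$ in its update. If A1–A3 hold, $x_k\to x_*$ and $\lambda_k\to\lambda_*$, then $\|x_k-x_*\|^{1/k}\to0$.*

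For least-squares multipliers, the hypothesis on $\lambda_k$ follows from the one on $x_k$. However, those multipliers caused more failures in the experiments of [3], and the implemented algorithm uses the multiplier of the quadratic programming (QP) subproblem. The authors note, after their Algorithm 4.1, that convergence of this estimate is "not immediate". The difficulty is circular: the QP multiplier depends on the BFGS matrix, which is built from earlier multipliers. It was therefore unclear whether convergence of the iterates alone makes the implemented algorithm superlinear.

We answer this question negatively and identify what is needed. Let

$$\Lambda_+=\{\lambda\in\mathbf R^m:\ \nabla_x^2\ell(x_*,\lambda)\text{ is positive definite on the null space of }A_*^T\}.$$

For runs that use QP multipliers, take unit steps and converge to a regular minimizer, we prove the following.

| Multipliers | Rate of the iterates | Result |
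|---|---|---|
| unbounded, with $\Lambda_+=\mathbf R^m$ | can be arbitrarily slow | Theorem 3.1 |
| bounded | can be Q-linear, with any ratio close enough to one | Theorem 4.1 |
| bounded, all cluster points in $\Lambda_+$ | always R-superlinear | Theorem 5.1 |

The closest earlier examples that we know of at regular solutions concern finer distinctions between superlinear rates. Byrd [1] and Yuan [14] showed that reduced Hessian methods may be only two-step Q-superlinear. Wu, Wang and Hu [13] gave a run of stabilized SQP that is Q-quadratic in $(x,\lambda)$ but not Q-superlinear in $x$. Liu, Li and Wen [8] gave a Q-superlinear run of unconstrained BFGS with Q-order one. Loss of superlinear convergence through the multipliers is known for degenerate constraints, from the work of Izmailov and Solodov [6]. In our examples the constraints are regular and $\lambda_*$ is unique.

We borrow several techniques. Prescribing a BFGS trajectory that is invariant under a linear map, and then fitting a function to it, is the approach of Dai [4, 5] and Mascarenhas [9] to nonconvergence. Lewis and Overton [7] found linearly convergent BFGS spirals for the Euclidean norm. Flat interpolation by bump functions is used in [8]. Our positive result refines the counting argument of [3], which rests on the potential function of Byrd and Nocedal [2].

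Section 2 states the algorithm. Sections 3 and 4 contain the two examples. Section 5 proves the positive result and gives a simple safeguard, and Section 6 contains concluding remarks. Auxiliary symbols are local to their sections.

## 2 The Algorithm

The following is Algorithm 3.1 of [3], in exact arithmetic and with no stopping tolerance or iteration limit.

**Algorithm 2.1 (SALSA)** *Given $\nu>0$, $\beta\in(0,1)$, $x_0$ and a symmetric positive definite $B_0$, repeat for $k=0,1,\dots$*

**Step 1** *Solve the QP optimality conditions*
$$B_kd_k+g_k+A_k\lambda_{k+1}=0,\qquad h_k+A_k^Td_k=0. \tag{2.1}$$
*Stop if $d_k=0$.*

**Step 2** *Choose $\tau_k$ by a line search. Put $s_k=\tau_kd_k$ and $x_{k+1}=x_k+s_k$.*

**Step 3** *Put $y_k^\ell=\nabla_x\ell(x_{k+1},\lambda_{k+1})-\nabla_x\ell(x_k,\lambda_{k+1})$. If*
$$s_k^Ty_k^\ell\ge\nu\|Y_{k+1}^Ts_k\|^2, \tag{2.2}$$
*put $\rho_k=0$ and $y_k=y_k^\ell$. Otherwise put $y_k=y_k^\ell+\rho_kY_{k+1}Y_{k+1}^Ts_k$ if*
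$$\|Y_{k+1}^Ts_k\|\ge\min\{\beta,\|s_k\|\}\,\|s_k\|, \tag{2.3}$$
*and use the back-up choice $y_k=y_k^\ell+\rho_ks_k$ if (2.3) fails. In these two cases $\rho_k$ is determined by*
$$s_k^Ty_k=\max\{|s_k^Ty_k^\ell|,\ \nu\|Y_{k+1}^Ts_k\|^2\}.$$

**Step 4** *Put*
$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{s_k^Ty_k}.$$

The line search backtracks on the merit function

$$\phi_k(\tau)=f(x_k+\tau d_k)+\mu_k\sum_i\big(|\lambda_{k+1}^{(i)}|+\delta\big)\,|h^{(i)}(x_k+\tau d_k)|,$$

where $\delta=10^{-4}$, and $\mu_k=1$ whenever $g_k^Td_k<0$. We need only the fact that it returns $\tau_k=1$ if

$$\phi_k(1)-\phi_k(0)\le0.1\,\phi_k'(0),\qquad \phi_k'(0)=g_k^Td_k-\mu_k\sum_i\big(|\lambda^{(i)}_{k+1}|+\delta\big)|h_k^{(i)}|. \tag{2.4}$$

## 3 Arbitrarily Slow Convergence

In the first example the constraint differs from a linear function by a term that vanishes to infinite order at $x_*$. A large multiplier magnifies this term until it almost cancels the curvature of $f$ along the step. The update then has a small denominator, and the next multiplier is larger still.

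**Theorem 3.1** *Let $\nu>0$ and $\beta\in(0,1)$, and let $\epsilon_k>0$ tend to zero. Put $f(u,v)=u^2/2$. There are $h\in C^\infty(\mathbf R^2)$ and $x_0\in\mathbf R^2$ such that $x_*=0$ is the unique minimizer of (1.1), it is regular, and $\Lambda_+=\mathbf R$. Moreover, Algorithm 2.1 with $B_0=I$ has the following properties.*

1. *Every iterate is feasible, and $\tau_k=1$ and $\rho_k=0$ for all $k$.*
2. *$x_k\to0$, and $\|x_k\|\ge\epsilon_k$ for all $k$.*
3. *$|\lambda_k|\to\infty$.*

**Proof:** We define the iterates, fit a constraint to them, and verify that the algorithm generates them.

*The first coordinates.* Let $\bar\epsilon_k=\sup_{j\ge k}\epsilon_j$, $t_0=\max\{1,4\sqrt\nu\}$, $a_0=1+t_0^2$ and $u_0=4\bar\epsilon_0$. Define

$$\sigma_k=-u_k/a_k,\qquad u_{k+1}=u_k+\sigma_k.$$

Here, for $k\ge1$, we take $a_k=k+1$ if $ku_k/(k+1)\ge2\bar\epsilon_k$, and $a_k=(k+1)^2$ otherwise.

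Call $j$ *fast* if $j=0$ or $a_j=j+1$. A fast index has $u_{j+1}\ge2\bar\epsilon_j$. Since $\prod_{i\ge2}(1-i^{-2})=1/2$, the last fast index $j<k$ gives $u_k\ge u_{j+1}/2\ge\epsilon_k$. If $u_k$ had a positive limit, all large indices would be fast, and this would force the limit to be zero. Hence $u_k\to0$. Also $u_k\ge u_1/k$ for $k\geq 1$, so

$$|\sigma_k|\ge u_1(k+1)^{-3}\qquad(k\ge1). \tag{3.1}$$

*The slopes.* Starting from $b_0=t_0$, $c_0=1/a_0$ and $m_0=1$, define

$$\chi_k=\frac{\sqrt{\nu a_{k+1}}}{|b_k|},\qquad \Delta_k=-\frac{1-\chi_k}{b_k},\qquad \omega_k=\sqrt{a_{k+1}-c_k\Delta_k^2},\qquad \theta_k=\frac{\chi_k}{\omega_k},$$

$$t_{k+1}=t_k+\Delta_k,\qquad b_{k+1}=\frac{a_{k+1}-\chi_k}{\Delta_k},\qquad c_{k+1}=\frac{c_k\theta_k^2}{a_{k+1}},\qquad m_{k+1}=m_k\frac{1-\theta_k^2}{1-\chi_k}.$$

We claim that $|b_k|\ge t_0(k+1)!$ and $0<c_k\le1$. Suppose this holds at $k$. Since $k+2\le a_{k+1}\le(k+2)^2$, we get

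$$0<\chi_k\le\frac1{2\,k!},\qquad 0<|\Delta_k|\le\frac1{(k+1)!},\qquad \omega_k\ge1,\qquad 0<\theta_k\le\chi_k.$$

It follows that $|b_{k+1}|\ge a_{k+1}|b_k|$ and $0<c_{k+1}\le c_k$, which proves the claim.

Consequently $t_k$ and $m_k$ have limits $t_\infty$ and $m_\infty>0$. Put $v_k=-\sum_{j\ge k}t_j\sigma_j$ and $x_k=(u_k,v_k)^T$. Then $x_k\to0$, $s_k=x_{k+1}-x_k=\sigma_k(1,t_k)^T$, and

$$|t_k-t_\infty|+|m_k-m_\infty|+|v_k-t_\infty u_k|=O(1/k!). \tag{3.2}$$

*The constraint.* Let $\kappa:\mathbf R\to[0,1]$ be smooth, supported in $[-1,1]$ and equal to one near zero. By (3.1), for a large constant $L$ the functions $\kappa_k(u)=\kappa(L(k+1)^3(u-u_k))$ have disjoint supports in $(0,\infty)$. Define

$$\varphi(u)=t_\infty u+\sum_k\kappa_k(u)\big(v_k-t_\infty u_k+(t_k-t_\infty)(u-u_k)\big),$$

$$M(u)=m_\infty+\sum_k\kappa_k(u)(m_k-m_\infty),\qquad h(u,v)=M(u)\,(v-\varphi(u)).$$

By (3.2), the $j$th derivative of the $k$th term of either sum is $O(k^{3j}/k!)$. Both sums are therefore smooth. They vanish for $u\le0$, so all their derivatives vanish at zero. Also $M>0$, because each value of $M$ is a convex combination of positive numbers.

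The feasible set is thus the graph of $\varphi$. The origin is the unique minimizer and is regular, with $\lambda_*=0$. Since $\nabla^2h(0)=0$, we have $\Lambda_+=\mathbf R$. With $e=(1,0)^T$ and $n_k=(-t_k,1)^T$,

$$h_k=0,\qquad g_k=u_ke,\qquad A_k=m_kn_k.$$

*The iteration.* We show by induction that the algorithm reaches $x_k$ with

$$B_k=a_k^{-1}(a_ke+b_kn_k)(a_ke+b_kn_k)^T+c_kn_kn_k^T. \tag{3.3}$$

For $k=0$ this matrix is $I$, because $a_0e+b_0n_0=(1,t_0)^T$.

Given (3.3), we have $n_k^Ts_k=0$ and $B_ks_k=-u_ke+\sigma_kb_kn_k$. Hence (2.1) is solved by

$$d_k=s_k,\qquad\lambda_{k+1}=-\sigma_kb_k/m_k. \tag{3.4}$$

Both ends of the step are feasible. Therefore $\phi_k'(0)=u_k\sigma_k<0$ and

$$\phi_k(1)-\phi_k(0)=\Big(1-\frac1{2a_k}\Big)\phi_k'(0),$$

so the unit step is accepted.

Using $n_k=n_{k+1}+\Delta_ke$ and the definitions above, we find

$$y_k^\ell=\sigma_ke+\lambda_{k+1}(m_{k+1}n_{k+1}-m_kn_k)=\sigma_k\Big(\chi_ke+\frac{\chi_k-\theta_k^2}{\Delta_k}n_{k+1}\Big)=\sigma_k\theta_kz_k,$$

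where $z_k=\omega_ke+\Delta_k^{-1}(\omega_k-\theta_k)n_{k+1}$. Since $n_{k+1}^Ts_k=-\sigma_k\Delta_k$ and $\|n_{k+1}\|\ge1$,

$$s_k^Ty_k^\ell=\sigma_k^2\theta_k^2\ge\nu\sigma_k^2/b_k^2\ge\nu\sigma_k^2\Delta_k^2\ge\nu\|Y_{k+1}^Ts_k\|^2.$$

Thus $\rho_k=0$, and Step 4 gives $B_{k+1}=c_kn_kn_k^T+z_kz_k^T$.

Write this matrix as $(e\ \ n_{k+1})\,C\,(e\ \ n_{k+1})^T$. Then

$$C_{11}=c_k\Delta_k^2+\omega_k^2=a_{k+1},\qquad C_{12}=\frac{a_{k+1}-\chi_k}{\Delta_k}=b_{k+1},\qquad \det C=c_k\theta_k^2=a_{k+1}c_{k+1}.$$

These equalities are (3.3) at $k+1$. Finally, property 3 follows from (3.1), (3.4) and the bound on $|b_k|$. □

Since $\rho_k=0$ throughout, this is also a run of the SQP method with the unmodified Lagrangian BFGS update, and the curvature $s_k^Ty_k^\ell$ is positive at every step.

## 4 Linear Convergence with Bounded Multipliers

Bounded multipliers are a common assumption in SQP theory, and they exclude the preceding example. This section shows that they do not suffice, even for quadratic data.

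**Theorem 4.1** *There is $r_0<1$ with the following property. For each $r\in(r_0,1)$ there is a problem (1.1) with $n=8$ and $m=4$, in which $f$ is a strictly convex quadratic, $h$ is quadratic, and $x_*=0$ is a regular global minimizer with $\lambda_*=0$. For any $\nu>0$ and $\beta\in(0,1)$, there are points $x_0$ arbitrarily near $x_*$, each with a positive definite $B_0$, for which Algorithm 2.1 behaves as follows.*

1. *$\tau_k=1$ for all $k$, and the back-up choice is never used.*
2. *$\|x_{k+1}\|/\|x_k\|\to r$.*
3. *The multipliers are bounded. For each $j$, the subsequence $\lambda_{4k+j}$ has a nonzero limit.*

Here the augmentation rule itself causes the slow convergence. Tangential variables will be of order $r^k$, and normal variables of order $r^{2k}$. Both $s_k^Ty_k^\ell<0$ and $\|Y_{k+1}^Ts_k\|$ will be of order $r^{2k}$, so Step 3 adds to $y_k^\ell$ a vector whose length does not tend to zero. This sustains the error in the multiplier.

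The proof uses four lemmas. We find BFGS updates that repeat up to a linear map, fit a quadratic model problem to them, solve the resulting compatibility equations, and pass from the model to the algorithm.

### 4.1 Self-Similar BFGS Updates

Fix $r$ with $1/\sqrt2<r<1$. Let

$$\Pi(w)=(w^4-1)(w^4-r^4),\qquad \Omega_U=\{\pm1,\pm i\},\qquad\Omega_V=r\,\Omega_U,\qquad \Omega=\Omega_U\cup\Omega_V.$$

Let $X$ be the real eight-dimensional space of functions $x:\Omega\to\mathbf C$ with $x(\bar w)=\overline{x(w)}$. Products are taken pointwise. We have $X=U\oplus V$, where $U$ and $V$ consist of the functions supported on $\Omega_U$ and $\Omega_V$. Define

$$[x]=\sum_{w\in\Omega}\frac{x(w)}{\Pi'(w)}.$$

By Lagrange interpolation, each $x\in X$ agrees on $\Omega$ with a unique real polynomial of degree at most seven, and $[x]$ is its coefficient of $w^7$. Every linear functional on $X$ has the form $x\mapsto[Px]$ for a unique $P\in X$, and we identify it with $P$.

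Let $T$ be multiplication by $w$, and let $S=rT$. As a polynomial, $TP=wP-[P]\Pi$. Hence

$$(TP)(0)=-r^4[P]. \tag{4.1}$$

Let $\Phi$ be a real monic polynomial of degree seven with all zeros in the open unit disk, and let $\Phi^*(w)=w^7\Phi(1/w)$. Put

$$s=1,\qquad q=\Phi,\qquad y=-\frac{\Phi^*}{r^4w},\qquad E=r^{-8}. \tag{4.2}$$

Then $[qs]=1$, and (4.1) gives $[ys]=E$.

**Lemma 4.1** *There is a positive definite symmetric form $B$ on $X$ such that $B(s,x)=[qx]$ and the BFGS update*
$$B^+(x,x)=B(x,x)-[qx]^2+[yx]^2/E$$
*satisfies $B^+(Tx,Tx)=B(x,x)$ for all $x$.*

**Proof:** Regard functionals as polynomials of degree at most seven, and give them the Bernstein–Szegő inner product (see [11])

$$H(P,R)=\frac1{2\pi}\int_0^{2\pi}\frac{P(e^{i\theta})\overline{R(e^{i\theta})}}{|\Phi(e^{i\theta})|^2}\,d\theta.$$

The function $P/\Phi$ is analytic for $|w|\ge1$, including infinity, and $P/\Phi^*$ is analytic for $|w|\le1$. Also $|\Phi^*|=|\Phi|$ on the unit circle. The mean value property gives

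$$H(P,\Phi)=[P],\qquad H(P,\Phi^*)=P(0).$$

Let $B=H^{-1}$. The first identity says that $Hq=s$, so $B(s,x)=[qx]$.

Now put $H^+(P,R)=H(TP,TR)$. On the hyperplane $[P]=0$ we have $TP=wP$ as polynomials, so $H^+$ and $H$ agree there. By (4.1) and (4.2),

$$H^+(P,y)=-r^{-4}(TP)(0)=[P].$$

Since $[y]\ne0$, these two properties determine the symmetric form $H^+$. The inverse of $B^+$ has both properties, since by the inverse BFGS formula it is

$$P\mapsto H\big(P-[P]y/E,\ P-[P]y/E\big)+[P]^2/E.$$

Hence $(B^+)^{-1}=H^+$. As $T$ is its own transpose for the pairing $[Px]$, this is the assertion. □

### 4.2 A Quadratic Model Problem

The model trajectory is

$$\bar x_j=u_j+v_j=S^j\frac1{rw-1}\qquad(j\in\mathbf Z,\ u_j\in U,\ v_j\in V),$$

so that $\bar x_1-\bar x_0=s$. Choose the weights $\varpi(\pm ir)=r$ and $\varpi(\pm r)=1-r$, whose sum is two. Since $y$ has no zero on $\Omega_V$, we can define $p\in V$ by

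$$-\frac{y(w)p(w)}{\Pi'(w)}=E\,\varpi(w)\qquad(w\in\Omega_V). \tag{4.3}$$

Further, put

$$c=\frac{p}{2rw-1},\qquad z=2\bar x_1-u_0,\qquad \tilde q=\frac wr(q-y)=\frac{w\Phi}{r}+\frac{\Phi^*}{r^5}.$$

We shall need real numbers $\alpha_1,\alpha_2$ such that, for both $P=q$ and $P=\tilde q$,

$$[P(1-c)]=\alpha_1,\qquad \Big[\frac{P(1+p)}{rw}\Big]=\alpha_2,\qquad [Pz]=2\alpha_1-\frac{\alpha_1+r^2\alpha_2}{1-r^2}. \tag{4.4}$$

**Lemma 4.2** *Suppose that $\Phi(-r)=0\ne\Phi(r)$, and that (4.4) holds with $0<\alpha_2<\alpha_1$. Then there are a positive definite symmetric form $G$ on $U$ and a symmetric bilinear map $K:U\times U\to V$ such that*
$$f_0(u+v)=\tfrac12G(u,u),\qquad h(u+v)=\tfrac12K(u,u)-v$$
*satisfy $f_0(Sx)=r^2f_0(x)$ and $h(Sx)=Sh(x)$. Moreover,*

$$h(\bar x_0)=c,\qquad h'(\bar x_0)s=-c,\qquad h'(\bar x_1)s=p, \tag{4.5}$$

$$f_0'(\bar x_0)s=-\alpha_1,\qquad f_0(\bar x_1)-f_0(\bar x_0)=-\tfrac12(\alpha_1+r^2\alpha_2), \tag{4.6}$$

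*and, for all $x\in X$,*

$$f_0'(\bar x_0)x+[q\,h'(\bar x_0)x]=-[qx], \tag{4.7}$$

$$f_0'(\bar x_1)x+[(q-y)\,h'(\bar x_1)x]=-[(q-y)x]. \tag{4.8}$$

**Proof:** Since $u_0$ has no zero on $\Omega_U$, the vectors $T^ju_0$, $0\le j\le3$, form a basis of $U$, and $T$ permutes them cyclically. In this basis let $G$ have diagonal entries $\Gamma$ and off-diagonal entries $\gamma\Gamma$, where

$$\Gamma=\frac{\alpha_1+r^2\alpha_2}{1-r^2},\qquad\gamma=\frac{r(\alpha_1+\alpha_2)}{\alpha_1+r^2\alpha_2}.$$

From $0<r\alpha_2<\alpha_1$ we get $0<\gamma<1$. Thus $G$ is positive definite and invariant under $T$. Direct substitution gives

$$-G(u_0,u_1-u_0)=\alpha_1,\quad -G(u_0,u_0-u_{-1})=\alpha_2,\quad -G(u_0,2u_1-u_0)=2\alpha_1-\Gamma, \tag{4.9}$$

and also (4.6).

Let $\kappa\in V$ be supported on $\{r,-r\}$; its two real values will be chosen below. For all $j$ define

$$K(u_j,u_j)=2S^j(v_0+c),\quad K(u_j,u_{j+1})=S^j(v_0+v_1+c),\quad K(u_j,u_{j+2})=S^j\kappa.$$

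These definitions are consistent with bilinearity and symmetry, because $u_{j+4}=r^4u_j$, $S^4=r^8I$ on $V$, and $S^2\kappa=r^4\kappa$. They give $h(Sx)=Sh(x)$.

Since $h'(\bar x_j)(u+v)=K(u_j,u)-v$, substitution yields

$$h(\bar x_0)=c,\qquad h'(\bar x_0)s=-c,\qquad h'(\bar x_1)s=(2S-I)c=p,\qquad h'(\bar x_0)z=0.$$

By equivariance we also have $h'(\bar x_0)S^{-1}s=S^{-1}p$.

Replace $x$ by $Sx$ in (4.8) and divide by $r^2$. Then (4.7) and (4.8) become the cases $P=q$ and $P=\tilde q$ of

$$[P\,(x+h'(\bar x_0)x)]=-G(u_0,u)\qquad(x=u+v). \tag{4.10}$$

Both sides depend only on $u$. The $U$-components of $s$, $S^{-1}s$, $z$ and $u_2$ span the same space as $u_{-1},u_0,u_1,u_2$, which is $U$. It therefore suffices to check these four vectors.

For the first three, (4.10) is exactly (4.4), by (4.9). For $u_2$ it reads

$$[P\kappa]=-G(u_0,u_2)-[Pu_2]\qquad(P=q,\tilde q).$$

This linear system for $\kappa(r)$ and $\kappa(-r)$ is triangular and nonsingular, since $q(r)\neq0$, $q(-r)=0$ and $\tilde q(-r)=\Phi^*(-r)/r^5\ne0$. We let $\kappa$ be its solution. □

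### 4.3 Solution of the Compatibility Equations

For a suitable family of polynomials $\Phi$, the six equations (4.4) become linear as $r\to1$.

**Lemma 4.3** *For all $r<1$ close enough to one, there are $\Phi,\alpha_1,\alpha_2$ satisfying the hypotheses of Lemmas 4.1 and 4.2. They can be chosen so that, as $r\to1$,*
$$\alpha_1\to\tfrac25,\qquad\alpha_2\to\tfrac15,\qquad[qc]\to\tfrac35,\qquad[q\,Sc]\to-\tfrac35. \tag{4.11}$$

**Proof:** Put $\varepsilon=1-r$. The six unknowns will range over a small neighborhood of

$$(\varphi_1,\varphi_2,\xi_1,\xi_2,\alpha_1,\alpha_2)=\big(-\tfrac45,\ \tfrac25,\ -\tfrac9{10},\ \tfrac3{10},\ \tfrac25,\ \tfrac15\big). \tag{4.12}$$

Below, *smooth* means smooth jointly in these unknowns and $\varepsilon$, including at $\varepsilon=0$.

Let $F(w)=w^2+\varphi_1w+\varphi_2$, $F^*(w)=w^2F(1/w)$ and $\xi=\xi_1+i\xi_2$. At (4.12) the zeros of $F$ have squared modulus $2/5$, and $|\xi|^2=9/10$. Define

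$$\omega=\frac{\xi F^*(i)}{iF(i)},\qquad\zeta=\frac{1-2\omega+|\omega|^2}{1-|\omega|^2},\qquad a=i(1-\varepsilon\zeta).$$

Then $|\omega|=|\xi|<1$, $\operatorname{Re}\zeta>0$ and $(1-\zeta)/(1+\bar\zeta)=\omega$. Take

$$\Phi(w)=F(w)(w+r)(w-a)(w-\bar a)\big(w^2+(1-\varepsilon^2)^2\big).$$

For small $\varepsilon>0$ all zeros of $\Phi$ lie in the open unit disk, and $\Phi(-r)=0\ne\Phi(r)$. At $\varepsilon=0$,

$$\Phi=F\,(w+1)(w^2+1)^2,\qquad\Phi^*=F^*\,(w+1)(w^2+1)^2. \tag{4.13}$$

We multiply the third equation in (4.4) by $\varepsilon$, and show that every term then extends smoothly to $\varepsilon=0$.

*Terms containing neither $p$ nor $z$.* Reading off coefficients, and using (4.1) and (4.13), gives

$$[q]=1,\qquad[\tilde q]\to1+\varphi_1+\varphi_2,\qquad\Big[\frac q{rw}\Big]=-\frac{\Phi(0)}{r^5}\to-\varphi_2,\qquad\Big[\frac{\tilde q}{rw}\Big]=\frac{1-E}{r^2}\to0.$$

All four are smooth.

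*Terms containing $p$.* Let $b(w)=w\Phi(w)/\Phi^*(w)$. By (4.3), for $R=1$, $R=1/(rw)$ or $R=1/(2rw-1)$,

$$[qRp]=E\sum_{w\in\Omega_V}\varpi R\,r^4b,\qquad[\tilde qRp]=E\sum_{w\in\Omega_V}\varpi R\,\frac wr(1+r^4b).$$

We have $b(-r)=0$, and $b(r)$ is smooth. The terms at $\pm r$ are therefore smooth, and they vanish at $\varepsilon=0$ because $\varpi(\pm r)=\varepsilon$.

At $w=ir$ the factors of $b$ other than $wF/F^*$ are

$$\frac{w+r}{1+rw}\to1,\qquad\frac{w-a}{1-\bar aw}=\frac{i(\zeta-1)}{1+r\bar\zeta},\qquad\frac{w-\bar a}{1-aw}\to i,\qquad\frac{(1-\varepsilon^2)^2-r^2}{1-(1-\varepsilon^2)^2r^2}\to1.$$

Each is smooth, the last after cancellation of a factor $\varepsilon$. Hence $b(ir)$ is smooth, with limit $i\omega F(i)/F^*(i)=\xi$. With $R$ evaluated at $r=1$, it follows that

$$[qRp]\to2\operatorname{Re}\big(R(i)\xi\big),\qquad[\tilde qRp]\to2\operatorname{Re}\big(iR(i)(1+\xi)\big). \tag{4.14}$$

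*The terms $\varepsilon[Pz]$.* We have $z=(2rw-1)/(rw-1)$ on $\Omega_U$ and $z=2rw/(rw-1)$ on $\Omega_V$. At each point of $\Omega$, the derivative $\Pi'(w)=\pm4w^3(1-r^4)$ has a simple zero in $\varepsilon$.

At the six points other than $1$ and $r$, the value of $P$ vanishes at $\varepsilon=0$ by (4.13), and $z$ is smooth. These points contribute $\varepsilon$ times a smooth function.

To treat $1$ and $r$, take $P=\Phi$ or $P=w\Phi/r+\Phi^*/r^5$ and put $\psi(w)=P(w)(w-1)(w-r)/\Pi(w)$. This function is smooth near $w=1$. The two points contribute

$$\frac1\varepsilon\Big(\frac{2r^2}{1+r}\psi(r)-(2r-1)\psi(1)\Big).$$

This is smooth, with value $\frac12\psi(1)-\psi'(1)$ at $\varepsilon=0$. The limit of the third equation is therefore $\alpha_1+\alpha_2=2\psi'(1)-\psi(1)$. By (4.13), at $\varepsilon=0$,

$$\psi=\frac{F}{w+1}\ \text{ for }P=q,\qquad\psi=\frac{wF+F^*}{w+1}=w^2+(\varphi_1+\varphi_2-1)w+1\ \text{ for }P=\tilde q.$$

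*The limiting system.* At $\varepsilon=0$ the six equations are the following, with $P=q$ on the left and $P=\tilde q$ on the right:

$$\begin{aligned}
\alpha_1&=1+\tfrac15(2\xi_1-4\xi_2),&\qquad\alpha_1&=1+\varphi_1+\varphi_2-\tfrac15(4+4\xi_1+2\xi_2),\\
\alpha_2&=2\xi_2-\varphi_2,&\alpha_2&=2+2\xi_1,\\
\alpha_1+\alpha_2&=1-\varphi_2,&\alpha_1+\alpha_2&=1+\varphi_1+\varphi_2.
\end{aligned}$$

The five equations other than the upper left one give

$$\xi_1=\tfrac12\alpha_2-1,\quad\xi_2=\tfrac32\alpha_2,\quad\varphi_2=2\alpha_2,\quad\varphi_1=-4\alpha_2,\quad\alpha_1=1-3\alpha_2.$$

The remaining equation gives $\alpha_2=1/5$. So this linear system is nonsingular, and its solution is (4.12).

The implicit function theorem now provides solutions of (4.4) for all small $\varepsilon>0$, tending to (4.12). Finally, $[qc]=1-\alpha_1$ and $2[q\,Sc]=[qp]+[qc]$, while $[qp]\to-9/5$ by (4.14). This proves (4.11). □

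### 4.4 From the Model to the Algorithm

After rescaling, the algorithm will differ from the model iteration by a geometrically decaying perturbation. The next lemma, an instance of the classical Lyapunov–Perron method, absorbs this difference without any stability assumption.

**Lemma 4.4** *Let $\Psi:\mathbf R^N\times\mathbf R\to\mathbf R^N$ be continuously differentiable near $(Z_*,0)$, with $\Psi(Z_*,0)=Z_*$, and let $0<r<1$. There are $C>0$ and $\vartheta<1$ such that, for every small $t_0>0$, some sequence satisfies*
$$Z_{k+1}=\Psi(Z_k,r^kt_0),\qquad\|Z_k-Z_*\|\le Ct_0\vartheta^k\qquad(k\ge0).$$

**Proof:** Take $Z_*=0$ and let $L=\partial_Z\Psi(0,0)$. Choose $\vartheta\in(r,1)$ different from the moduli of the eigenvalues of $L$. Let $P_-$ and $P_+$ be the spectral projections for the eigenvalues of modulus below and above $\vartheta$.

On the space of sequences with finite norm $\sup_k\vartheta^{-k}\|W_k\|$, the operator

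$$(\mathcal GW)_k=\sum_{j<k}L^{k-1-j}P_-W_j-\sum_{j\ge k}L^{k-1-j}P_+W_j$$

is bounded. Here negative powers of $L$ act on the range of $P_+$. It satisfies $(\mathcal GW)_{k+1}=L(\mathcal GW)_k+W_k$.

Put $\mathcal N(Z)_k=\Psi(Z_k,r^kt_0)-LZ_k$. Since $r<\vartheta$, we have $\|\mathcal G\mathcal N(0)\|\le Ct_0/2$ for some $C$. On the ball of radius $Ct_0$, the Lipschitz constant of $\mathcal G\mathcal N$ is at most $1/2$ when $t_0$ is small. Hence $\mathcal G\mathcal N$ has a fixed point in that ball, and this is the required sequence. □

**Proof of Theorem 4.1:** Fix $r$ close to one and take the objects supplied by Lemmas 4.1–4.3.

*The problem.* Identify $X$ with Euclidean $\mathbf R^8$ by means of the inner product

$$\langle x,x'\rangle=\frac14\sum_{w\in\Omega_U}x(w)\overline{x'(w)}+E\sum_{w\in\Omega_V}\varpi(w)\frac{x(w)\overline{x'(w)}}{|p(w)|^2}.$$

The $U$-component of $s$ has norm one. By (4.3),

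$$\langle p,v\rangle=-[yv]\quad(v\in V),\qquad\|p\|^2=2E>1. \tag{4.15}$$

Let $h$ be as in Lemma 4.2, and let

$$f(u+v)=\tfrac12G(u,u)+\tfrac12\|v\|^2.$$

The origin is a regular global minimizer, with $\lambda_*=0$.

Let $Q$ be multiplication by $w/|w|$, and let $D_t(u+v)=tu+t^2v$. Then $Q$ is orthogonal, $Q^4=I$ and $S=D_rQ$. Also $f(Qx)=f(x)$ and $h(Qx)=Qh(x)$.

Since $c$ has no zero on $\Omega_V$, the vectors $c,Qc,Q^2c,Q^3c$ form a basis of $V$. The four scalar constraints are the coordinates of $h$ in this basis. The choice of basis affects only the merit function and the coordinates of the multiplier. Until we reach the line search, we treat $h$ as $V$-valued and multipliers as functionals on $V$.

*The rescaled iteration.* Consider a unit step $d$, and suppose that (2.3) holds and $d^Ty^\ell<-\nu\|Y^Td\|^2$. Step 3 then produces

$$y^\ell-\frac{2\,d^Ty^\ell}{d^TAM^{-1}A^Td}\,AM^{-1}A^Td,\qquad M=A^TA, \tag{4.16}$$

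where $A$ and $Y$ are evaluated at the new point. We first study the unit-step iteration that always uses (4.16). It commutes with $Q$.

Substitute $x=D_t\hat x$, and replace the Hessian approximation $\mathcal B$ by $\hat B=t^{-2}\mathcal B(D_t\cdot,D_t\cdot)$. Note that

$$t^{-2}f(D_t\hat x)=f_0(\hat x)+\tfrac12t^2\|\hat v\|^2,\qquad t^{-2}h(D_t\hat x)=h(\hat x).$$

In the new variables, the iteration $(\hat x,\hat B)\mapsto(\hat x^+,\hat B^+)$ is given by (2.1), (4.16) and Step 4 for these rescaled functions. The multiplier is unchanged, and the matrix $M$ in (4.16) is

$$M=I+t^2K(\hat u^+,\cdot)K(\hat u^+,\cdot)^T.$$

These formulas also make sense at $t=0$.

Take $t=0$ and $(\hat x,\hat B)=(\bar x_0,B)$. By Lemma 4.1, (4.5) and (4.7), the step is $s$ and the multiplier is $v\mapsto[qv]$. By (4.7), (4.8) and (4.15), the change in the derivative of the Lagrangian is the functional

$$y^\ell(x)=[yx]+[y\,h'(\bar x_1)x]=[yx]-\langle p,h'(\bar x_1)x\rangle.$$

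In particular $y^\ell(s)=E-2E=-E$. The correction in (4.16) is therefore $\langle p,h'(\bar x_1)x\rangle$, and (4.16) returns exactly $x\mapsto[yx]$.

It follows from Lemma 4.1 that the map

$$\Psi(\hat x,\hat B,t)=\big(S^{-1}\hat x^+,\ \hat B^+(T\cdot,T\cdot)\big)$$

fixes $(\bar x_0,B)$ at $t=0$. It is smooth nearby, because (2.1) is nonsingular and all denominators are positive.

Let $(\hat x_k,\hat B_k)$ be the sequence given by Lemma 4.4, and let $t_k=r^kt_0$. Define

$$x_k=Q^kD_{t_k}\hat x_k,\qquad B_k(Q^kD_{t_k}\cdot,\,Q^kD_{t_k}\cdot)=t_k^2\hat B_k.$$

For small $t_0$ the matrices $B_k$ are positive definite. By construction, $(x_k,B_k)$ is a run of the unit-step iteration with (4.16).

*The tests in Step 3.* Below, $o(1)$ denotes a quantity that tends to zero with $t_0$, uniformly in $k$. We have

$$s_k^Ty_k^\ell=-t_k^2(E+o(1)),\qquad\|Y_{k+1}^Ts_k\|=t_k^2(\|p\|+o(1)),\qquad\|s_k\|^2=t_k^2(1+o(1)).$$

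For small $t_0$ it follows that $s_k^Ty_k^\ell<-\nu\|Y_{k+1}^Ts_k\|^2$. Since $\|p\|>1$, (2.3) holds too. Thus Step 3 does select (4.16) at every iteration.

*The line search.* By (4.6), $g_k^Ts_k=-t_k^2(\alpha_1+o(1))<0$, so $\mu_k=1$. Further,

$$t_k^{-2}h_k=Q^kc+o(1),\qquad t_k^{-2}h_{k+1}=r^2Q^{k+1}c+o(1).$$

The component of $\lambda_{k+1}$ belonging to the basis vector $Q^jc$ is $[q\,Q^{j-k}c]+o(1)$. Hence

$$t_k^{-2}\big(\phi_k(1)-\phi_k(0)\big)=-\tfrac12(\alpha_1+r^2\alpha_2)+\big|[q\,Sc]\big|-\big|[qc]\big|-(1-r^2)\delta+o(1),$$

$$t_k^{-2}\phi_k'(0)=-\alpha_1-\big|[qc]\big|-\delta+o(1).$$

By (4.11), the leading expressions tend to $-3/10$ and $-1-\delta$ as $r\to1$. We fix $r_0$ so that they satisfy (2.4) strictly for $r>r_0$, and then take $t_0$ small. Every unit step is accepted, and our sequence is a run of Algorithm 2.1.

Finally, $(\hat x_k,\hat B_k,t_k)\to(\bar x_0,B,0)$ as $k\to\infty$. Thus $\|x_k\|/t_k\to\|u_0\|>0$, which gives property 2. The multiplier $\lambda_{k+1}$ differs from the nonzero functional $v\mapsto[q\,Q^{-k}v]$ by a quantity tending to zero. Since $Q^4=I$, this gives property 3. □

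In this example $\nabla_x^2\ell(x_*,\lambda_*)$ is positive definite on the whole space, so no augmentation is needed at the solution. Nevertheless $\rho_kt_k^2\to1$, and the augmentation parameter grows geometrically.

## 5 Conditions for R-Superlinear Convergence

We now show that a convergent unit-step run can lose the superlinear rate only if its multipliers are unbounded or cluster outside $\Lambda_+$.

**Theorem 5.1** *Assume A1–A3. Let Algorithm 2.1 generate an infinite sequence $x_k\to x_*$, with $\tau_k=1$ for all large $k$. If $\{\lambda_k\}$ is bounded and all its cluster points lie in $\Lambda_+$, then $x_k\to x_*$ R-superlinearly and $\lambda_k\to\lambda_*$.*

Choose $\bar\rho$ so that $H=\nabla_x^2\ell(x_*,\lambda_*)+\bar\rho A_*A_*^T$ is positive definite. Put $e_k=\|x_k-x_*\|$ and

$$q_k=\frac{s_k^TB_ks_k}{s_k^THs_k},\qquad\cos\theta_k=\frac{s_k^TB_ks_k}{\|H^{1/2}s_k\|\,\|H^{-1/2}B_ks_k\|}.$$

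We use the following estimates for a single step. They do not involve the multiplier estimates.

**Lemma 5.1 ([3, Lemmas 4.1 and 4.2])** *Under A1–A3 there is $C$ such that, for $x_k\neq x_*$ near $x_*$ and any positive definite $B_k$, the unit step satisfies*

$$\frac1C\Big(1+\frac{q_k}{\cos\theta_k}\Big)^{-1}\le\frac{\|s_k\|}{e_k}\le C\Big(\frac1{\cos\theta_k}+\frac1{q_k}\Big),$$

$$e_{k+1}\le Ce_k^2+C\Big(\frac{q_k^2}{\cos^2\theta_k}-2q_k+1\Big)^{1/2}\|s_k\|.$$

**Proof of Theorem 5.1:** We discard finitely many iterations when convenient, and $C$ denotes a generic constant. Since the algorithm does not stop, $e_k>0$.

*The update.* The cluster set of the multipliers is a compact subset of $\Lambda_+$. Hence there are $\mu,\hat\rho>0$ such that, for all large $k$,

$$s_k^Ty_k^\ell\ge2\mu\|s_k\|^2-\hat\rho\|Y_{k+1}^Ts_k\|^2,\qquad\|y_k^\ell\|\le C\|s_k\|.$$

If $(\hat\rho+\nu)\|Y_{k+1}^Ts_k\|^2\le\mu\|s_k\|^2$, then (2.2) holds and $s_k^Ty_k\ge\mu\|s_k\|^2$. Otherwise $\|Y_{k+1}^Ts_k\|/\|s_k\|$ is bounded away from zero. In that case (2.3) holds for large $k$, $\rho_k$ is bounded, and $s_k^Ty_k\ge\nu\|Y_{k+1}^Ts_k\|^2$.

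Since $A_{k+1}^Ts_k=-h_k+O(\|s_k\|^2)$, both cases give

$$s_k^Ty_k\ge\|s_k\|^2/C,\qquad\|y_k-Hs_k\|\le C\omega_k\|s_k\|, \tag{5.1}$$

with the bounded sequence

$$\omega_k=e_k+e_{k+1}+\|\lambda_{k+1}-\lambda_*\|+\|h_k\|/\|s_k\|.$$

Let $\psi(B)=\operatorname{trace}(H^{-1}B)-\log\det(H^{-1}B)$, and let

$$\Delta_k=\frac{q_k}{\cos^2\theta_k}-1-\log q_k=\Big(\frac{q_k}{\cos^2\theta_k}-1-\log\frac{q_k}{\cos^2\theta_k}\Big)+\big(-\log\cos^2\theta_k\big).$$

Both terms on the right are nonnegative. The trace and determinant formulas for the BFGS update give

$$\psi(B_{k+1})=\psi(B_k)-\Delta_k+\Big(\frac{y_k^TH^{-1}y_k}{s_k^Ty_k}-1\Big)-\log\frac{s_k^Ty_k}{s_k^THs_k}.$$

By (5.1), the last two terms are $O(\omega_k)$. Therefore

$$\psi(B_k)+\sum_{j<k}\Delta_j\le C+C\sum_{j<k}\omega_j=O(k). \tag{5.2}$$

Since $\psi(B)\ge\frac12\operatorname{trace}(H^{-1}B)$, we obtain $\|B_k\|=O(k)$.

*Single steps.* Put $L_j=\log(e_{j+1}/e_j)$. Lemma 5.1 and the two expressions for $\Delta_j$ give three facts.

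(a) $L_j\le C+\Delta_j$, because $1/\cos\theta_j$ and $1/q_j$ are at most $\exp(1+\Delta_j)$.

(b) If $\Delta_j\le M$, then $\|B_js_j\|\le C_M\|s_j\|$ and $e_j/C_M\le\|s_j\|\le C_Me_j$, where $C_M$ depends on $M$.

(c) For each $N$ there is $\eta>0$ such that $L_j\le-N$ whenever $\Delta_j\le\eta$ and $j$ is large.

Also, (2.1) and A2 imply

$$\|\lambda_{j+1}-\lambda_*\|\le C(e_j+\|B_js_j\|). \tag{5.3}$$

*The rate.* Suppose that $e_k\ge r^k$ for some $r>0$ and all $k$ in an infinite set $\mathcal K$. Then $\sum_{j<k}L_j\ge-Ck$ on $\mathcal K$. By (a) and (5.2), the positive parts of these $L_j$ sum to $O(k)$. Hence

$$\sum_{j<k}|L_j|\le Ck\qquad(k\in\mathcal K). \tag{5.4}$$

Fix $M$, and call $j\geq 1$ *good* if $\Delta_j$, $\Delta_{j-1}$ and $|L_{j-1}|$ are at most $M$. By (5.2) and (5.4), for $k\in\mathcal K$ at most $1+Ck/M$ indices below $k$ are not good.

For a good index, (b) gives

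$$\|h_j\|\le C\|s_{j-1}\|^2\le C_Me_j^2,$$

after enlarging $C_M$. Then (b) and (5.3) give $\omega_j\le C_M(e_j+e_{j+1})$. So $\omega_j\to0$ along the good indices. Since $\omega_j$ is bounded and $M$ is arbitrary, $\sum_{j<k}\omega_j=o(k)$ on $\mathcal K$.

By (5.2), $\sum_{j<k}\Delta_j=o(k)$ on $\mathcal K$ as well. By (c), for any $N$ and all large $k\in\mathcal K$, at least half of the indices $j<k$ have $L_j\le-N$. For large $N$ this contradicts (5.4). The convergence is therefore R-superlinear.

Finally, $\|B_ks_k\|\le Ck(e_k+e_{k+1})\to0$, and (5.3) gives $\lambda_k\to\lambda_*$. □

The bound on $B_k$ also shows how to protect the algorithm while keeping the QP multiplier in all late iterations. Let $\lambda_k^{LS}=-(A_k^TA_k)^{-1}A_k^Tg_k$ be the least-squares multiplier.

**Corollary 5.1** *Modify Step 3 so that $\lambda_{k+1}^{LS}$ replaces $\lambda_{k+1}$ in $y_k^\ell$ whenever $\|\lambda_{k+1}-\lambda_{k+1}^{LS}\|>\|s_k\|^{1/2}$. Assume A1–A3, and suppose that $x_k\to x_*$ with $\tau_k=1$ for all large $k$. Then the convergence is R-superlinear, and the replacement occurs only finitely often.*

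**Proof:** The multipliers used in Step 3 converge to $\lambda_*$, so Theorem 1.1 gives the rate. The derivation of (5.2) applies to these multipliers and gives $\|B_k\|=O(k)$. By (2.1),

$$\|\lambda_{k+1}-\lambda_{k+1}^{LS}\|\le C(\|B_ks_k\|+\|s_k\|)\le Ck\|s_k\|.$$

Since the convergence is R-superlinear, the right side is below $\|s_k\|^{1/2}$ for all large $k$. □

## 6 Concluding Remarks

The multiplier hypothesis in the theorem of Byrd, Tapia and Zhang cannot be removed for the algorithm that they implemented. Convergence of the iterates alone implies no rate, and adding boundedness of the multipliers does not imply a superlinear rate. The hypothesis can be replaced by the two conditions of Theorem 5.1. The planar example violates only the boundedness condition, and the quadratic example violates only the condition on cluster points.

Both examples are worst-case constructions in exact arithmetic, and we make no claim that they persist under perturbation of the starting data. In Theorem 4.1 the initial matrix is far from the true Hessian, so the example does not bear on local convergence from a good initial matrix. We have not determined whether a convergent unit-step run with bounded multipliers must be at least R-linear, or whether slow convergence can occur from an open set of starting data.

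## References

[1] R. H. Byrd. An example of irregular convergence in some constrained optimization methods that use the projected Hessian. *Math. Prog.*, 32:232–237, 1985.

[2] R. H. Byrd and J. Nocedal. A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. *SIAM J. Numer. Anal.*, 26:727–739, 1989.

[3] R. H. Byrd, R. A. Tapia and Y. Zhang. An SQP augmented Lagrangian BFGS algorithm for constrained optimization. Report CRPC-TR89007, Rice University, 1989, revised 1990. Also *SIAM J. Optim.*, 2:210–241, 1992. Our numbering follows the report.

[4] Y.-H. Dai. Convergence properties of the BFGS algorithm. *SIAM J. Optim.*, 13:693–701, 2002.

[5] Y.-H. Dai. A perfect example for the BFGS method. *Math. Prog.*, 138:501–530, 2013.

[6] A. F. Izmailov and M. V. Solodov. On attraction of Newton-type iterates to multipliers violating second-order sufficiency conditions. *Math. Prog.*, 117:271–304, 2009.

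[7] A. S. Lewis and M. L. Overton. Behavior of BFGS with an exact line search on nonsmooth examples. Technical report, 2008.

[8] B. Liu, C. Li and Z. Wen. The minimum Q-order of BFGS with exact line search is one. arXiv:2609.00596, 2026.

[9] W. F. Mascarenhas. The BFGS method with exact line searches fails for non-convex objective functions. *Math. Prog.*, 99:49–61, 2004.

[10] M. J. D. Powell. The convergence of variable metric methods for nonlinearly constrained optimization calculations. In *Nonlinear Programming 3*, O. Mangasarian, R. Meyer and S. Robinson, editors, Academic Press, New York, 1978.

[11] G. Szegő. *Orthogonal Polynomials*. American Mathematical Society, fourth edition, 1975.

[12] R. A. Tapia. On secant updates for use in general constrained optimization. *Math. Comp.*, 51:181–202, 1988.

[13] Y. Wu, Y. Wang and Y. Hu. On primal superlinear convergence of stabilized sequential quadratic programming. arXiv:2611.36313, 2026.

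[14] Y. Yuan. An only 2-step Q-superlinear convergence example for some algorithms that use reduced Hessian approximations. *Math. Prog.*, 32:224–231, 1985.
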